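# ORTHOGONAL RANK-TWO TENSOR APPROXIMATION: THE NUMBER OF STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best rank-two approximation of a real tensor always exists once its two terms are required to be perpendicular in one prescribed mode. Convergence analyses for this problem rely on its stationary points being isolated, but do not say how many there are. This paper counts them. For a generic tensor of order at least three, with all dimensions at least two, the complex stationary points whose approximant has rank two are finite in number and simple, and their number is given by an explicit formula. The formula is a rank-two counterpart of the Friedland–Ottaviani count of singular vector tuples. It gives $p(p+1)(2p-3)$ for $2\times p\times q$ tensors with $2\le p\le q$ and orthogonality in the first mode, and $591$ for $3\times3\times3$ tensors.

**Key words.** orthogonal low rank approximation, stationary points, Euclidean distance degree, singular vector tuples, Chern classes

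**AMS subject classifications.** 15A69, 14C17, 14N07, 65K10

## 1. Introduction

Consider the approximation of a real tensor $T$ of order $m+1$ by a sum

$$Y=\lambda_1\,u_1\otimes x_1^{(1)}\otimes\cdots\otimes x_1^{(m)}+\lambda_2\,u_2\otimes x_2^{(1)}\otimes\cdots\otimes x_2^{(m)} \tag{1.1}$$

with unit components. Without further constraints, the infimum of $\|T-Y\|_F$ need not be attained [3]. Wang and Chu [15] impose the single condition $\langle u_1,u_2\rangle=0$, which restores existence. They derive the optimality system and solve it by a modified power method. Their analysis rests on the solutions being isolated, and they note that the limit depends on the starting point. It is natural to ask how many solutions there are.

For one term the answer is known. Friedland and Ottaviani [6] express the number of complex singular vector tuples of a generic tensor as a coefficient of a polynomial. This is a basic example of a Euclidean distance (ED) degree [4].

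Much less is known for two terms. Later work on orthogonal approximation establishes convergence [16, 17] and locates the stationary points of generic tensors [17], without counting them. For unconstrained rank two, the critical points lie in a known linear space [5], and individual cases have been computed by Gröbner bases [13]. The general count for symmetric tensors is posed in [11, Problem 6.3]. For the simpler problem of optimizing two unrelated quadratic forms over orthonormal pairs, a count is conjectured in [7]. We know of no earlier count for (1.1).

We determine this number for generic tensors of every format with $m\ge2$ and all dimensions at least two. We count complex solutions for which $Y$ has rank two. The rank restriction is necessary: when the orthogonal mode is long, even a generic tensor has continua of solutions of rank one. The isolation statement in [15, Lemma 4.3] therefore needs this qualification.

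We use the vector bundles of [6], together with tautological bundles on pairs of points, which also appear in the study of ED degrees in [10]. The new difficulty is that a complex vector can be orthogonal to itself. The two terms can then coalesce, and the spurious solutions created in this way must be removed.

Section 2 states the formula. Section 3 extends the optimality system to coalescing pairs and computes its class. Section 4 identifies the solutions for a generic tensor and completes the count.

## 2. Stationary points of the rank-2 problem

Let $V=\mathbb C^n$ and $W_\ell=\mathbb C^{n_\ell}$, $\ell=1,\dots,m$, carry the standard symmetric bilinear form. We call $V$ mode $0$. Throughout, $m\ge2$ and $n,n_\ell\ge2$. Put

$$\mathbb T=V\otimes W_1\otimes\cdots\otimes W_m,\qquad X=\prod_\ell\mathbb P(W_\ell),\qquad Z=\mathbb P(V)\times X,\qquad d=\sum_\ell(n_\ell-1).$$

A vector $w$ is *isotropic* if $\langle w,w\rangle=0$. "Generic" means outside a proper algebraic subset of $\mathbb T$, so almost every real tensor is generic.

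**2.1. The optimality system.** At a point $(u,x)\in Z$, contract $T$ with all components but one. This gives vectors $v\in V$ and $y^{(\ell)}\in W_\ell$ with

$$\langle v,u\rangle=\langle y^{(1)},x^{(1)}\rangle=\cdots=\langle y^{(m)},x^{(m)}\rangle=:\lambda. \tag{2.1}$$

The point is a *singular tuple* if $v\in\mathbb Cu$ and $y^{(\ell)}\in\mathbb Cx^{(\ell)}$ for all $\ell$.

Write $Q=\prod_\ell\langle x^{(\ell)},x^{(\ell)}\rangle$. For two points $z_i=(u_i,x_i)$ with $\langle u_1,u_2\rangle=0$, put

$$\Pi=\operatorname{span}(u_1,u_2),\qquad \xi_1=\langle v_1,u_2\rangle,\qquad \xi_2=\langle v_2,u_1\rangle.$$

In homogeneous form, the optimality conditions [15, (2.13)–(2.15)] are

$$v_i\in\Pi,\qquad y_i^{(\ell)}\in\mathbb Cx_i^{(\ell)}\quad(\ell=1,\dots,m;\ i=1,2), \tag{2.2}$$

$$\lambda_1\xi_1Q_2=\lambda_2\xi_2Q_1. \tag{2.3}$$

A *proper stationary point* is an unordered solution $\{z_1,z_2\}$ with no isotropic component, with $\lambda_1\lambda_2\ne0$, and with $x_1\ne x_2$. The last two conditions say that $Y$ has rank two.

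**2.2. The counting formula.** Let $h_j$ be the complete symmetric polynomial of degree $j$, with $h_j=0$ for $j<0$. Let $a,t_1,\dots,t_m$ be the hyperplane classes of the factors of $Z$, and let $\tau=\sum t_\ell$. Then $\int_Z$ extracts the coefficient of $a^{n-1}\prod t_\ell^{n_\ell-1}$ from a power series. Primes refer to a second copy of $Z$ or $X$. Define

$$\Phi(b)=\prod_\ell h_{n_\ell-1}(b+\tau-t_\ell,\,t_\ell),\qquad \Psi=(a+\tau)\prod_\ell h_{n_\ell-1}(a+\tau-t_\ell,\,-t_\ell),$$

$$\Theta=\frac{\Phi(1+a)}{\prod_\ell(1+t_\ell)^{n_\ell}},\qquad S=h_{n-2}^2-h_{n-1}h_{n-3}.$$

By [6, Theorem 1], a generic tensor has exactly

$$\nu_n=\int_Z h_{n-1}(a,\tau)\,\Phi(a)$$

singular tuples. They are simple and have $\lambda\neq0$, so their components are not isotropic. The rank-two count involves four further coefficients:

$$\begin{aligned}
A&=\int_{Z\times Z}(a+a')(\tau+\tau')\,\Phi(a)\,\Phi'(a')\,S(a,\tau,a',\tau'),\\
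B&=\int_Z\frac{2a(3+2\tau)\,\Phi(a)\,\Theta\;S(a,\tau,1+a,1+\tau)}{(1+a)^n},\\
K&=\int_{Z\times X}\Psi\;\Phi'(\tau)\,h_{n-2}(a,\tau,\tau'),\\
G&=\int_Z\frac{2a\,\Psi\,\Theta\;h_{n-3}(a,-a,\tau,1+\tau)}{1+a-\tau}.
\end{aligned}$$

Finally, put $R=0$ if $n\le d+1$, and $R=(-1)^{n-d}(n-d)\nu_n$ otherwise.

**THEOREM 2.1.** *Let $m\ge2$ and $n,n_1,\dots,n_m\ge2$. A generic $T\in\mathbb T$ has exactly*

$$N=\tfrac12(A-B)+K+G+R \tag{2.4}$$

*proper stationary points, all simple. Unless $m=2$ and $\min(n_1,n_2)=2$, this number is the ED degree of the Zariski closure of the tensors (1.1) with $\langle u_1,u_2\rangle=0$.*

The formula simplifies when the orthogonal mode has dimension two.

**COROLLARY 2.2.** *Let $n=2$. Let $\Delta$ be the degree of the hyperdeterminant of format $n_1\times\cdots\times n_m$, with $\Delta=0$ if there is none. Then*

$$N=\nu_1(\nu_2-\nu_1+\Delta-3).$$

*In particular, $N=p(p+1)(2p-3)$ in format $2\times p\times q$ with $2\le p\le q$.*

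*Proof.* Here $S=1$ and $G=R=0$. We have $\int_Za\Phi(a)=\nu_1$ and $\int_Z\tau\Phi(a)=\nu_2-\nu_1$. The number $\int_Z\Psi$ counts the singular members of a generic pencil of hyperplane sections of $X$, so it equals $\Delta$ [9]. Hence $A=2\nu_1(\nu_2-\nu_1)$, $B=6\nu_1$ and $K=\nu_1\Delta$.

In format $2\times p\times q$ we have $\nu_1=p$. The pair $(\nu_2,\Delta)$ is $(2p^2-p,\,p)$ if $p=q$, and $(2p^2,\,0)$ if $p<q$. □

Some values follow, with the orthogonal mode listed first.

| format | $\nu_n$ | $A$ | $B$ | $K$ | $G$ | $R$ | $N$ |
|---|---|---|---|---|---|---|---|
| $2\times2\times2$ | 6 | 16 | 12 | 4 | 0 | 0 | **6** |
| $3\times2\times2$ | 8 | 104 | 112 | 16 | 4 | 0 | **16** |
| $4\times2\times2$ | 8 | 184 | 256 | 32 | 16 | 16 | **28** |
| $5\times2\times2$ | 8 | 200 | 224 | 32 | 32 | −24 | **28** |
| $3\times3\times3$ | 37 | 1308 | 336 | 99 | 6 | 0 | **591** |
| $4\times4\times4$ | 240 | 72736 | 7888 | 4096 | 112 | 0 | **36632** |
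| $2\times2\times2\times2$ | 24 | 216 | 36 | 24 | 0 | 0 | **114** |

## 3. Compactification of the optimality system

This section does not involve a particular tensor. We regard (2.2) and (2.3) as equations on jets, and we use intersection theory as in [8].

**3.1. Pairs of points and their jets.** Let $\mathfrak B$ be the blow-up of $Z\times Z$ along the diagonal, with exceptional divisor $E$. Each point of $\mathfrak B$ determines a subscheme $z\subset Z$ of length two. On $E$ we write it as $(u+\theta\dot u,\,x+\theta\dot x)$ with $\theta^2=0$.

A bundle $F$ on $Z$ induces a bundle $F^{[2]}$ with fibers $H^0(z,F)$. If $F_1,F_2$ are the two pullbacks of $F$, there is an exact sequence

$$0\to F_2(-E)\to F^{[2]}\to F_1\to0. \tag{3.1}$$

Define

$$\mathcal A=\{(z,\Pi)\in\mathfrak B\times\operatorname{Gr}(2,V):\ z\subset\mathbb P\Pi\times X,\ \langle u_1,u_2\rangle=0\}.$$

The first condition defines a smooth bundle over the Grassmannian. The second has nonzero differential along every $GL(V)$-orbit. So $\mathcal A$ is smooth of dimension $2\dim Z-1$. It is irreducible, since the part where $u_1\neq u_2$ is dense and irreducible.

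Let $L=\mathcal O(a+\tau)$, whose sections are the tensors. Let $\mathcal J$ be the bundle on $\mathcal A$ with fibers $H^0(L/I_z^2L)$. A tensor $T$ defines a section $j_T$ of $\mathcal J$.

A first-order jet of $L$ is a tuple $(v,y^{(1)},\dots,y^{(m)})$ satisfying (2.1). The natural map $\mathcal J\to(J^1L)^{[2]}$ is an isomorphism off $E$. On $E$ its image is the hyperplane given by the chain rule at $\theta=0$:

$$\dot\lambda=\langle v,\dot u\rangle+\sum_\ell\langle y^{(\ell)},\dot x^{(\ell)}\rangle. \tag{3.2}$$

Following [6], put $\mathcal F=\bigoplus_\ell(W_\ell/x^{(\ell)})\otimes\mathcal O(a+\tau-t_\ell)$. Its top Chern class is $\Phi(a)$. Imposing (2.2) on the scheme $z$ defines a bundle map

$$\mathcal J\longrightarrow\mathcal V:=\big((V/\Pi)\otimes\mathcal O(\tau)^{[2]}\big)\oplus\mathcal F^{[2]}. \tag{3.3}$$

Let $\Gamma$ be its zero scheme in the total space of $\mathcal J$. Note that $\operatorname{rank}\mathcal V=\dim\mathcal A-1$.

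We say that mode $\ell\ge1$ is isotropic where $\langle x^{(\ell)},x^{(\ell)}\rangle=0$, and that mode $0$ is isotropic where $u\perp\Pi$.

**LEMMA 3.1.** *The scheme $\Gamma$ is reduced and irreducible, of codimension $\operatorname{rank}\mathcal V$. At the general point of any prime divisor of $\Gamma$, one of the following holds.*

1. *The scheme $z$ is reduced, and no mode is isotropic.*
2. *We have $u_1\ne u_2$, and exactly one of $z_1,z_2$ has isotropic modes.*
3. *The scheme $z$ is nonreduced, $\dot u\ne0$, and $Q\ne0$.*

*Proof.* Let $O$ be the local ring of $z$ at one of its points. Let $\mathfrak q_\ell\subset O$ define the subscheme where mode $\ell$ is isotropic, and let $l_\ell=\dim O/\mathfrak q_\ell$. By (2.1), the equations (2.2) on $J^1L\otimes O$ have cokernel

$$\Big(\bigoplus_{\ell=0}^m O/\mathfrak q_\ell\Big)\Big/\,O\cdot(1,\dots,1),\qquad\text{of dimension }\ \sum_\ell l_\ell-\max_\ell l_\ell. \tag{3.4}$$

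Stratify $\mathcal A$ by these lengths. Define the *deficit* of a stratum as its codimension minus the largest corank of (3.3) on it. Over that stratum, the dimension of $\Gamma$ falls short of the expected one by at least the deficit.

Off $E$, each isotropy condition adds one to the codimension. By (3.4), the deficit is at least the number of points $z_i$ having an isotropic mode. If exactly one point has such a mode, the further condition $u_1=u_2$ raises the deficit to two.

On $E$ the vector $u$ is isotropic. Choose a basis $u,w$ of $\Pi$, with $w=\dot u$ if $\dot u\ne0$, and put

$$\alpha=\langle u,w\rangle,\qquad\beta=\langle w,w\rangle.$$

Then $\mathfrak q_0=(\alpha\theta,\alpha+\beta\theta)$ if $\dot u\ne0$, and $\mathfrak q_0=(\alpha)$ if $\dot u=0$. Hence each stratum has codimension at least $1+\sum l_\ell$. This bound increases by one if $\dot u=0$ and $l_0=0$.

The corank exceeds (3.4) by at most one. It equals (3.4) if some solution of (2.1)–(2.2) over $O$ violates (3.2). Thus the deficit is at least $\max l_\ell$, and we may assume $\max l_\ell\le1$. There are three cases.

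- Suppose $\dot u=0$, so that $l_0=0$. The deficit is at least $1+\max l_\ell$. If all $l_\ell=0$, there is a solution with $\lambda=\theta$ and with $v,y^{(\ell)}$ divisible by $\theta$. It violates (3.2), so the deficit is always at least two.
- Suppose $\dot u\ne0$ and $l_0=0$. The solution $v=u-\theta w$, $y^{(\ell)}=0$, $\lambda=0$ violates (3.2). The deficit is at least $1+\max l_\ell$.
- Suppose $\dot u\ne0$ and $l_0=1$, and let $\iota$ further modes be isotropic. There is a solution with $\lambda=\theta$ and $v=w/\beta$. For it, (3.2) reads $1=1+\iota/2$. The deficit is at least one, and at least two if $\iota>0$.

Every stratum except the open one therefore has positive deficit, and deficit one occurs only in the listed cases. Each component of $\Gamma$ has at least the expected dimension. So $\Gamma$ is an irreducible local complete intersection. It is a vector bundle over the open stratum, hence reduced. □

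**3.2. The remaining equation.** Condition (2.3) is the vanishing of

$$\Omega=\frac{\xi_1Q_2}{\lambda_2}-\frac{\xi_2Q_1}{\lambda_1},$$

a rational section of $\mathcal O(\tau+\tau')$ on $\Gamma$.

Over the open stratum, $\Gamma$ has fiber coordinates $(v_1,v_2)\in\Pi^2$. In these coordinates (2.3) is a quadric, nonzero on every fiber and of rank four on a general one. It therefore defines a prime divisor, whose closure we call $\Sigma$. Let $\mathcal K_i$ be the closure of the divisor $\lambda_i=0$ over the open stratum.

**LEMMA 3.2.** *For $n\ge3$, exactly one prime divisor $\mathcal G$ of $\Gamma$ lies over $E\cap\{u\perp\Pi\}$. For $n=2$ put $\mathcal G=\emptyset$. In the Chow group of $\Gamma$,*

$$[\Sigma]=(\tau+\tau'-3E)\cap[\Gamma]+[\mathcal K_1]+[\mathcal K_2]+2[\mathcal G]. \tag{3.5}$$

*Proof.* We compute the order of $\Omega$ along the divisors in Lemma 3.1. Those of type 1 contribute $\Sigma-\mathcal K_1-\mathcal K_2$.

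*Type 2.* Suppose the isotropic modes occur at $z_1$. We first show that $\xi_2Q_1/\lambda_1$ is regular at the general point of the divisor.

If mode $\ell\ge1$ is isotropic, write $y_1^{(\ell)}=\mu x_1^{(\ell)}$. Then $\lambda_1=\mu\langle x_1^{(\ell)},x_1^{(\ell)}\rangle$ on $\Gamma$, and $\mu$ is a free coordinate on the divisor. So $Q_1/\lambda_1$ is regular. If mode $0$ is isotropic, let $b_i$ be the coefficient of $u_1$ in $v_i$. Then $\xi_2/\lambda_1=b_2/b_1$, and $b_1$ is free.

The other term $\xi_1Q_2/\lambda_2$ is regular. It does not vanish identically on the divisor, because $v_1=u_2$ is allowed. The two terms have degrees $-1$ and $1$ in the jet at $z_1$, so they cannot cancel. The order of $\Omega$ is zero.

*Type 3.* Work in an analytic neighborhood and normalize $Q=1$. Write $z$ as $\{\theta^2=\varepsilon^2\}$ on a curve $(u+\theta w,x(\theta))$, where $\varepsilon$ is a local equation of $E$. Define $\alpha,\beta$ as before. Orthogonality becomes $\langle u,u\rangle=\varepsilon^2\beta$.

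An element of $\mathcal J$ consists of its normal derivatives along $z$ and its restriction to the curve,

$$\sigma(\theta)=s_0+s_1\theta+s_2\theta^2+s_3\theta^3\quad\bmod(\theta^2-\varepsilon^2)^2.$$

The equations on the $y^{(\ell)}$ set the $x$-derivatives to zero. The vector $v$ is then subject only to $\langle v,w\rangle=\dot\sigma$ and $\langle v,u\rangle=\sigma-\theta\dot\sigma$ on $z$. Substituting $v=(p_0+p_1\theta)u+(r_0+r_1\theta)w$ gives

$$\begin{aligned}
s_0-\varepsilon^2s_2&=\varepsilon^2\beta p_0+\alpha r_0, &\qquad s_1+3\varepsilon^2s_3&=\alpha p_0+\beta r_0,\\
2s_2&=\alpha p_1+\beta r_1, & \varepsilon^2(2s_3+\beta p_1)+\alpha r_1&=0.
\end{aligned} \tag{3.6}$$

The first three equations eliminate $s_0,s_1,s_2$. The last shows that the divisor $\varepsilon=0$ consists of $\{r_1=0\}$ and $\mathcal G=\{\alpha=0\}$. At a general point of either, $\Gamma$ is smooth and $\varepsilon$ vanishes to order one.

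We have $\lambda_{1,2}=\sigma(\pm\varepsilon)$ and $\xi_{1,2}=\sigma(\pm\varepsilon)\mp2\varepsilon\dot\sigma(\pm\varepsilon)$. Therefore

$$\Omega=\frac{-8(s_0s_3+s_1s_2)\varepsilon^3+O(\varepsilon^5)}{\sigma(\varepsilon)\sigma(-\varepsilon)}.$$

On $\{r_1=0\}$, the coefficient $s_0$ is generically nonzero and $s_3$ is free, so the order is three. Along $\mathcal G$, both $\alpha$ and $s_0$ are $O(\varepsilon^2)$, while $s_1s_2$ is generically nonzero, so the order is one. Thus

$$\operatorname{div}\Omega=\Sigma-\mathcal K_1-\mathcal K_2+3E|_\Gamma-2\mathcal G.\qquad\square$$

## 4. Counting the stationary points

We now fix a generic $T$ and pull (3.5) back along $j_T$.

**4.1. Preparatory lemmas.** Say that $z$ *varies* in a mode if its projection to that factor of $Z$ is an embedding.

**LEMMA 4.1.** *The evaluation map $\mathbb T\to\mathcal J_z$ is surjective if $z$ varies in at least three modes. It has corank two if $z$ varies in exactly two modes.*

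*Proof.* Choose affine coordinates on the factors so that

$$z=\{g_1=\dots=g_r,\ \ g_1^2=\varepsilon^2,\ \ f=0\}.$$

Here the $g_i$ belong to the $r$ varying modes, and $f$ runs over the other coordinates. Let $\theta$ be the mean of the $g_i$, and let $\eta_i=g_i-\theta$. A basis modulo $I_z^2$ consists of $1,\theta,\theta^2,\theta^3$, the $\eta_i$ and $\theta\eta_i$ with $i<r$, and all $f$ and $\theta f$.

Tensors are the polynomials that are affine in each mode. For $r\ge2$ they supply every $f$ and $\theta f$. For $r\ge3$ the remaining basis elements come from $1$, the $g_i$, and

$$g_ig_j\equiv\theta^2+\theta(\eta_i+\eta_j),\qquad g_1g_2g_3\equiv\theta^3+\varepsilon^2(\eta_1+\eta_2+\eta_3).$$

For $r=2$, only the four independent elements $1,g_1,g_2,g_1g_2$ are available for the remaining six dimensions. □

Let $(u_0,x_0)$ be a singular tuple of $T$, and define

$$V_0=\{u\in V:\ y^{(\ell)}(u,x_0)\in\mathbb Cx_0^{(\ell)}\text{ for all }\ell\},$$

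$$\mathcal R=\{(z,\Pi)\in\mathcal A:\ u_0\in\Pi\subset V_0,\ \ z\subset\mathbb P\Pi\times\{x_0\}\}.$$

Tensors with a marked nonisotropic singular tuple form an irreducible variety of dimension $\dim\mathbb T$. In orthonormal bases adapted to the tuple, the entries that differ from it in two or more modes are unconstrained. We may therefore treat these entries as generic at every singular tuple of $T$.

It follows that the bilinear form is nondegenerate on $V_0$ and that $\dim V_0=\max(1,n-d)$. So $\mathcal R$ is empty for $n\le d+1$. For $n\ge d+2$ it has dimension $n-d-1$, and its general point solves (2.2)–(2.3) with an approximant of rank one.

**LEMMA 4.2.** *Outside the families $\mathcal R$, the scheme $j_T^{-1}(\Sigma)$ is finite and reduced. Its points there are exactly the proper stationary points, taken in both orders.*

*Proof.* Every proper stationary point lies in $j_T^{-1}(\Sigma)$ and outside the families $\mathcal R$.

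First consider the open set where $z$ varies in at least three modes. By Lemma 4.1, the triples $(z,\Pi,T)$ with $j_T(z,\Pi)\in\Sigma$ form an affine bundle over an open subset of $\Sigma$. This is an integral variety of dimension $\dim\mathbb T$. Its fiber over a generic $T$ is finite and reduced, and lies in any prescribed dense open subset. It thus consists of proper stationary points.

For the rest of the proof, suppose $j_T(z,\Pi)\in\Sigma$ and $z$ varies in at most two modes.

*Step 1: the approximant does not escape to infinity.* Let $M$ consist of the pairs $(z,Y)$, where $z\in\operatorname{Hilb}^2Z$ satisfies $\langle u_1,u_2\rangle=0$ and $Y\ne0$ lies in the linear span of $z$. Like $\mathcal A$, it is smooth. Put $q=\langle Y,Y\rangle$.

The differential of the function $\langle T,Y\rangle$ on $M$ depends only on $T$ modulo $I_z^2$. Every element of $\mathcal J_z$ therefore defines a covector at $(z,Y)$. For a general element of $\Sigma$, with $Y$ given by (1.1), stationarity says that this covector is a multiple of $dq$. This property is preserved when $Y$ is rescaled.

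Approach $j_T(z,\Pi)$ by general elements of $\Sigma$, rescale, and pass to a subsequence. We obtain a point $(z,Y)\in M$ at which $d\langle T,Y\rangle$ is a limit of multiples of $dq$.

Choose a Whitney stratification of $\{q=0\}$ by cones, independently of $T$. Every Whitney stratification of the zero set of a holomorphic function on a manifold satisfies Thom's condition [1, 14]. That is, limits of multiples of $dq$ vanish on the tangent spaces of the strata. By Bertini's theorem, for generic $T$ the function $\langle T,Y\rangle$ has no critical point on any of these cones, nor on $M$.

Hence $q(Y)\ne0$, and $d\langle T,Y\rangle$ is a nonzero multiple of $dq$. After a further rescaling, $(z,Y)$ is a critical point of $\langle T-Y,T-Y\rangle$ on $M$.

The scheme $z$ must vary in mode $0$, since otherwise $Y$ would have an isotropic factor $u$. So $Y$ is a matrix in modes $0$ and $j$, for some $j$, tensored with fixed vectors.

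*Step 2: $Y$ has rank two.* Such pairs $(z,Y)$ form an irreducible subset of $M$ of codimension $c=d-(n_j-1)$.

Drop the orthogonality condition for a moment. Since $Y$ is not in the span of a proper subscheme of $z$, the space $\mathcal J_z$ maps isomorphically onto the cotangent space at $(z,Y)$. By Lemma 4.1, the differential of $(z,Y)\mapsto Y$ has a two-dimensional kernel. This kernel is tangent to the fiber, which is $\operatorname{Hilb}^2(\mathbb P\Pi)=\mathbb P^2$. Orthogonality cuts out a line in this plane, because $q(Y)\ne0$ prevents $\Pi$ from being totally isotropic. On $M$ the kernel therefore has dimension one.

Consequently the critical triples $(z,Y,T)$ of this kind form an irreducible variety of dimension $\dim\mathbb T+1-c$. If $c\ge2$, a generic $T$ has none. If $c=1$, it has finitely many, and by irreducibility they are proper stationary points.

It remains to check that these are simple. Here $m=2$ and the remaining mode is $\mathbb C^2$. Write the unit terms as $u_1\otimes b_1\otimes x$ and $u_2\otimes b_2\otimes(x\cos\eta+x^\perp\sin\eta)$, with $b_1,b_2$ independent. Near $\eta=0$, equations (2.2) are independent linear conditions on $T$. Subject to them,

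$$\lambda_1\xi_1-\lambda_2\xi_2=-\eta\,\big\langle T,(\lambda_1u_2\otimes b_1+\lambda_2u_1\otimes b_2)\otimes x^\perp\big\rangle+O(\eta^2).$$

The two entries of $T$ in this coefficient are unconstrained. So the component $\eta=0$ of the solution scheme, with $T$ variable, is generically reduced. Generic smoothness gives simplicity.

*Step 3: $Y$ has rank one.* Scalings and the orthogonal groups of the modes act on $M$, and the orbit of $Y$ is open among rank-one tensors. Hence $Y$ corresponds to a singular tuple $(u_0,x_0)$. If $z$ varies only in mode $0$, then (2.2) gives $\Pi\subset V_0$, so $(z,\Pi)\in\mathcal R$.

Otherwise the line spanned by $z$ meets $Z$ only in $z$, so $(u_0,x_0)\in z$. As $u_0$ is not isotropic, $z$ is reduced, say with $z_2=(u_0,x_0)$. Criticality in the coefficient of the first term gives $\lambda_1=0$.

Contract $T$ with the $x_0^{(\ell)}$ for $\ell\ne j$. The result is a multiple of $u_0\otimes x_0^{(j)}$ plus a generic matrix $P$ on the orthogonal complements. Let $b\ne0$ be the component of $x_1^{(j)}$ orthogonal to $x_0^{(j)}$. Then (2.2) gives

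$$Pb\in\mathbb Cu_1,\qquad P^{\top}u_1\in\mathbb Cb,\qquad\langle u_1,Pb\rangle=\lambda_1=0.$$

A generic matrix has no such singular pair, so this case does not occur. □

Let $j_T^!$ denote the refined Gysin pullback. We use the following form of the projective bundle formula. If $e=c_1(\mathcal O(1))$ on the bundle of lines $\mathbb P(F)$, a polynomial $P(e)$ of top total degree has integral $\int P(1)/c(F)$ over the base.

**LEMMA 4.3.** *We have $\int_{\mathcal A}(\tau+\tau'-3E)\,c_{\rm top}(\mathcal V)=A-B$. The degrees of $j_T^![\mathcal K_i]$ and $j_T^![\mathcal G]$ are $K$ and $G$.*

*Proof.* The class of $\mathcal A$ in $\mathfrak B\times\operatorname{Gr}(2,V)$ is $(a+a')\,c_{\rm top}\big((V/\Pi)\otimes\mathcal O(a)^{[2]}\big)$. Integrate over the Grassmannian, using (3.1) and the Porteous formula [8, Theorem 14.4]. The integral becomes $\int_{\mathfrak B}P(-E)$, where

$$P(e)=(a+a')(\tau+\tau'+3e)\,\Phi(a)\,\Phi'(a'+e)\,S(a,\tau,a'+e,\tau'+e).$$

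The term $P(0)$ contributes $A$. The rest contributes $-\int_E(P(e)-P(0))/e$. Since $E=\mathbb P(T_Z)$, this equals $-B$.

Next let $D\subset Z$ be the locus where $\lambda$ and its $x$-derivatives vanish. These equations form a generic section of a globally generated bundle of rank $d+1$. So $D$ is smooth, with class $\Psi$. Likewise $D_0=D\cap\{\langle u,u\rangle=0\}$ is smooth, with class $2a\Psi$. On $D$ the vectors $u,v$ are independent, since $T$ has no singular tuple with $\lambda=0$.

*The cycle $\mathcal K_1$.* On $j_T^{-1}(\mathcal K_1)$ we have $z_1\in D$ and $v_1\in\mathbb Cu_2$. We may therefore work with jets over $Z\times Z$, in the open set where $u_1\ne u_2$ and $v_1\ne0$. There consider the following $2\dim Z$ equations:

- the equations of $D$ at $z_1$;
- the condition $v_1\in\mathbb Cu_2$;
- the equations (2.2) at $z_2$.

They imply $\langle u_1,u_2\rangle=0$. By (3.4), applied at $z_2$, they define an integral scheme of the expected dimension, which is $\mathcal K_1$.

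After pullback by $j_T$, the first two groups cut out a copy of $D\times X$ transversally. On it $a'=\tau$ and $c(V/\Pi)=1/((1-a)(1-\tau))$. The third group has top Chern class $\Phi'(\tau)h_{n-2}(a,\tau,\tau')$. This gives $K$, and $\mathcal K_2$ is symmetric.

*The cycle $\mathcal G$.* By (3.6), the point underlying any element of $j_T^{-1}(\mathcal G)$ lies in $D_0$. Work over $E\subset\mathcal A$, in the open set where $u,v$ are independent. First impose, at $\theta=0$, the equations of $D$ and the condition $v\in\Pi$. These force $\Pi\subset u^\perp$. By (2.1) and (3.2), they also force $\dot v\in u^\perp$. The $\theta$-derivative of (2.2) is then a section of

$$\mathcal O(e)\otimes\big((u^\perp/\Pi)\otimes\mathcal O(\tau)\ \oplus\ \mathcal F\big). \tag{4.1}$$

In all there are $\operatorname{rank}\mathcal V$ equations. Each component of their zero scheme is thus a divisor of $\Gamma$ over $E\cap\{u\perp\Pi\}$, hence equals $\mathcal G$. Its multiplicity is one, because $s_0=\alpha r_0$ on $E$ by (3.6).

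After pullback by $j_T$, the equations at $\theta=0$ cut out the bundle $\mathbb P(\mathcal O(a-\tau)\oplus T_X)$ over $D_0$ transversally. On it

$$c(u^\perp/\Pi)=\frac1{(1+a)(1-a)(1-\tau)}.$$

So (4.1) has top Chern class $h_{n-3}(a,-a,\tau,\tau+e)\,\Phi(a+e)$. The projective bundle formula gives $G$. □

**LEMMA 4.4.** *Let $\kappa=n-d-1\ge1$. Each family $\mathcal R$ is open and closed in the scheme $j_T^{-1}(\Gamma)$, and contributes $2(-1)^\kappa(\kappa+1)$ to the degree of $j_T^![\Sigma]$.*

*Proof.* Normalize $Q=1$ near $x_0$. The differential of $x\mapsto v(x)$ at $x_0$ is injective with image $V_0^\perp$, which meets $\Pi$ trivially. So near $x_0$ the condition $v(x)\in\Pi$ defines a reduced point.

Consider a deformation of a point of $\mathcal R$ inside $j_T^{-1}(\Gamma)$, over an Artin local ring. By the preceding paragraph, the $X$-component of $z$ factors through a single section $x$. Then $z$ spans $\Pi$, so the equations on the $y^{(\ell)}$ hold for every $u\in\Pi$. In particular they hold for $u=v(x)$, and $(v(x),x)$ is a deformation of the singular tuple. That tuple is simple, so $x=x_0$ and the deformation lies in $\mathcal R$. This proves the first assertion.

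Identity (3.5) can now be evaluated on $\mathcal R$ alone. Put $V_1=V_0\cap u_0^\perp$, a nondegenerate space of dimension $\kappa$. The variety $\mathcal R$ is a conic bundle over $\mathbb P(V_1)$ with smooth total space. We apply the excess intersection formula [8, Proposition 9.1.1] to each term. In each case the excess class is the bundle of equations minus the normal bundle.

*The first term.* On $\mathcal R$ we have $\tau=\tau'=0$ and, in $K$-theory, $\mathcal V=(V/\Pi)\otimes\mathcal O^{[2]}+d\,\Pi^*$. The normal bundle has class

$$d\,\mathcal O^{[2]}+\operatorname{Hom}(\Pi,V/\Pi)-\operatorname{Hom}(\Pi/u_0,V_0/\Pi).$$

By (3.1) the difference is $(V_0/\Pi)(-E)$. The locus $\mathcal R\cap E$ is the isotropic quadric in $\mathbb P(V_0)$. On it $E=a$ and $c(V_0/\Pi)=1/(1-a)$. The contribution is therefore

$$-3\int_{\mathcal R\cap E}h_{\kappa-1}(a,-a),$$

which is $-6$ for odd $\kappa$ and $0$ for even $\kappa$.

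*The terms $\mathcal K_i$.* The scheme $j_T^{-1}(\mathcal K_1)\cap\mathcal R$ is $\{u_2=u_0\}\cong\mathbb P(V_1)$. The equations of $D$ restrict to $(d+1)\mathcal O(a)$, which is also the normal bundle of $\mathbb P(V_1)$ in $\mathbb P(V)$. So its normal bundle in $D\times X$ is trivial in $K$-theory. The excess bundle has total Chern class $c(V/\Pi)=1/(1-a)$. Each $\mathcal K_i$ contributes $1$.

*The term $\mathcal G$.* The scheme $j_T^{-1}(\mathcal G)\cap\mathcal R$ is the isotropic quadric in $\mathbb P(V_1)$, on which $e=-a$. Up to trivial summands, its normal bundle in the projective bundle of Lemma 4.3 is $d\,\mathcal O(-a)$. Subtracting this from (4.1) leaves

$$\mathcal O(-a)\otimes\big((u^\perp\cap V_1)/u\big),$$

the cotangent bundle of the quadric. Its top Chern number is $(-1)^\kappa\,2\lfloor\kappa/2\rfloor$.

With the coefficients in (3.5), the total is $2+2\kappa$ for even $\kappa$, and $-6+2-2(\kappa-1)$ for odd $\kappa$. □

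**4.2. An illustration by $2\times2\times2$ tensors.** The smallest case can be checked directly. Let $Y_1,Y_2$ be the slices of $Y$ in mode $0$. The quadratic form $(c_1,c_2)\mapsto\det(c_1Y_1+c_2Y_2)$ has two perpendicular zeros exactly when its trace vanishes. So the real approximants form the quadric

$$\det Y_1+\det Y_2=0.$$

The same condition appears in the study of real two-qubit states [2].

This quadratic form has eigenvalues $\pm\frac12$. Split a generic real $T$ as $T_++T_-$ along the eigenspaces, and put $\rho_\pm=\|T_\pm\|_F$. The distance from $T$ has two critical points on the smooth part of the quadric:

$$\frac{\rho_+\pm\rho_-}{2}\left(\frac{T_+}{\rho_+}\pm\frac{T_-}{\rho_-}\right).$$

The other proper stationary points have two terms sharing a component $x$. Let $P$ and $P^\perp$ be the contractions of $T$ with $x$ and $x^\perp$. The approximant is $P\otimes x$, and the remaining equations are $u_i^{\top}P^\perp P^{\top}u_i=0$ for $i=1,2$.

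These have an orthonormal solution exactly when $\langle P,P^\perp\rangle=0$, and the solution is then unique up to order and signs. This condition says that $x$ is one of the two singular vectors of the flattening in its mode. Two modes can be shared, so there are four such points. The total is six, as (2.4) predicts, and all six are real.

**4.3. General case.** We can now finish the count.

*Proof of Theorem 2.1.* Finiteness and simplicity follow from Lemma 4.2. Apply $j_T^!$ to (3.5) and take degrees. By Lemmas 3.1 and 4.3, the right-hand side gives $A-B+2K+2G$.

On the left, each proper stationary point contributes $2$, once for each ordering. If $n\ge d+2$, the $\nu_n$ families $\mathcal R$ together contribute $-2R$ by Lemma 4.4. Lemma 4.2 shows that there is no other contribution. Hence

$$2N-2R=A-B+2K+2G,$$

which is (2.4).

Outside the excepted formats, the case $c=1$ of Lemma 4.2 does not occur. All proper stationary points of a generic tensor then lie in any prescribed dense open subset of $M$. The map $(z,Y)\mapsto Y$ is birational onto its image, because a rank-two decomposition that varies in at least three modes is unique [12]. The critical points defining the ED degree also lie in any prescribed dense open subset [4]. The two counts therefore agree. □

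## 5. Conclusion

For a generic tensor of order at least three, with all dimensions at least two, formula (2.4) counts the complex rank-two stationary points under orthogonality in a prescribed mode. For almost every real tensor it therefore bounds the number of rank-two stationary approximants that an iterative method can reach. Solutions of rank one must be treated separately, and they form continua once $n\ge d+2$. We have not determined how many of the $N$ points can be real beyond the format $2\times2\times2$, nor the count for three or more terms.
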